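\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\I{\mathbf{1}}
\newcommand\NN{\mathcal{N}}
\newcommand\TT{\mathcal{T}}
\newcommand\DD{\mathcal{D}}
\newcommand\QQ{\mathcal{Q}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Energy-Minimizing Cross Singularities for a Concave Bang-Bang Problem in Dimension Sixteen and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the concave bang-bang problem with control bounds $\pm1$ whose optimal states minimize $\int\frac12|\nabla y|^2-|y|$, i.e., the symmetric unstable two-phase membrane problem. In the plane, a cross in the switching set violates the second-order necessary condition in the strongest possible way. We prove that, for every $d\ge16$ and suitable Dirichlet data on the unit ball of $\R^d$, the unique global minimizer nevertheless has a cross singularity and satisfies a quadratic growth condition in $L^1$. We also show that, in any dimension, a locally optimal state with a cross singularity deviates from a planar function at small scales $\varrho$ by at least $c\varrho^2|\log\varrho|\exp(-\pi\sqrt{|\log\varrho|/2})$. Our example attains this rate.
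\end{abstract}

\section{Introduction}

The purpose of this paper is to show that a singularity of the switching set which serves as the model case of instability can occur in a globally optimal bang-bang control. We work with the simplest concave problem,
\begin{equation}\label{P}\tag{P}
\text{Minimize}\quad J(u):=\min_{y\in y_0+H_0^1(\Omega)}\int_\Omega\tfrac12|\nabla y|^2-uy\dd x,
\qquad\text{such that}\quad -1\le u\le1,
\end{equation}
where $\Omega\subset\R^d$ is a ball centered at the origin and $y_0\in H^1(\Omega)$. The optimal states are the minimizers of $\int\frac12|\nabla y|^2-|y|$, and they solve $-\Delta y=\sign y$.

We first fix the terminology. A solution of this equation has a \emph{cross singularity} at the origin if, after a rotation,
\begin{equation}\label{cross}
y(x)=\frac1\pi(x_1^2-x_2^2)\log\frac1{|x|}+o\Big(|x|^2\log\frac1{|x|}\Big).
\end{equation}
The switching set $\{y=0\}$ is then tangent to a pair of orthogonal hyperplanes.

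Our starting point is the work of Christof and Wachsmuth \cite{CW}. They obtained the curvature of the admissible set at a bang-bang control from a second-order expansion of the $L^1$-norm, assuming that the gradient of the switching function does not vanish on its zero set. For \eqref{P}, the dual form of the corresponding necessary condition is
\[
2\int_{\{y=0\}}\frac{v^2}{|\nabla y|}\dd\mathcal H^{d-1}\le\int_\Omega|\nabla v|^2\dd x .
\]
For a planar cross, and for every cylinder over it, the left-hand side is infinite whenever the smooth function $v$ does not vanish at the origin. One therefore expects that optimality alone excludes this type of degeneracy.

This expectation is false. For $d\ge16$, we construct Dirichlet data for which the unique global solution of \eqref{P} has a cross singularity and satisfies a quadratic growth condition in $L^1$ (Theorem~\ref{main}). For $d=16$, the singularity is isolated although its blow-up is singular along a subspace of dimension $14$. Near the origin, the crossing is resolved by very thin necks, and these restore just enough curvature. The resulting deviation from a planar function is, up to a constant, the smallest one that optimality allows in any dimension (Theorem~\ref{rate}).

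Most of the related literature treats the one-sided equation $-\Delta y=\I_{\{y>0\}}$. Monneau and Weiss \cite{MW} proved that planar crosses are not minimizing and bounded the dimension of the singular set by $d-2$. Chanillo, Kenig and To \cite{CKT} proved planar regularity for composite membranes and noted that the argument in \cite{MW} for full regularity in higher dimensions is incomplete. Non-minimizing crosses were constructed in \cite{AW}. Andersson, Shahgholian and Weiss \cite{ASW1,ASW2} studied crosses in higher dimensions, where they refer to them as unstable, found stable conical singularities in $\R^3$, and raised the question of energy-minimizing singularities. The nodal set of the two-phase equation is analyzed in \cite{ST}, and \cite{FMP} brings the regularity theory to bear on optimal control problems. We know of no earlier minimizer, or stable solution, with a cross singularity.

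Several of our tools are borrowed. Tracking the mean Hessian across scales is the method of \cite{ASW1}. Combining symmetry and high dimension goes back to \cite{BDG}, and Cartan's isoparametric cubics \cite{Car} were used to produce singular solutions in \cite{NTV}. For minimal hypersurfaces, isolated singularities with cylindrical tangent cones were constructed in \cite{Sz}.

The paper is organized as follows.

Section~\ref{s2} collects the notation and some elementary tools.

In Section~\ref{s3}, we prove the necessary condition that holds at cross singularities in every dimension.

Section~\ref{s4} contains the construction of a stationary control in $\R^{16}$, together with two-sided bounds on the width of its necks.

In Section~\ref{s5}, we estimate the curvature at this control and arrive at the main theorem.

Section~\ref{s6} lists what remains open.

\section{Notation and Preliminaries}\label{s2}

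We write $x=(\xi,z)\in\R^2\times\R^{d-2}$, $\xi=(\rho\cos\theta,\rho\sin\theta)$, $r=|z|$ and $p=\xi_1^2-\xi_2^2$. The \emph{axis} is $\{\rho=0\}$. A \emph{slice} is obtained by fixing $z$, and a \emph{circle} by fixing $z$ and $\rho$. For a small radius $\varrho$, we put
\[
\tau=\log(1/\varrho),\qquad\omega=\sqrt{2/\tau},\qquad L=\frac{\pi}{2\omega},\qquad\kappa=\tau e^{-2L}=\tau e^{-\pi\sqrt{\tau/2}}.
\]
These functions vary slowly: their logarithms have $\tau$-derivatives of order $O(\omega)$. The letters $C$ and $c$ denote generic constants unless they are defined otherwise.

For $a\neq0$, let $\beta(a,b):=|a+b|-|a|-b\sign a$. This function is convex in $b$, and
\begin{equation}\label{beta}
0\le\beta(a,b)\le\beta(a,b)+\beta(a,-b)=2(|b|-|a|)^+\le\frac{b^2}{2|a|}.
\end{equation}

\begin{lemma}[Optimality and the Expansion of the $L^1$-Norm]\label{opt}
Let $\bar u$ be admissible with state $\bar y$.
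\begin{enumerate}
\item If $\bar u$ is a local minimizer in $L^1$, then $\bar y\ne0$ and $\bar u=\sign\bar y$ a.e., and $\int\beta(\bar y,v)\le\frac12\int|\nabla v|^2$ for all $v\in H_0^1(\Omega)$ with sufficiently small support.
\item Suppose that $\bar y\ne0$ and $\bar u=\sign\bar y$ a.e., and that
\begin{equation}\label{goal}
\int\beta(\bar y,v+\phi)\le\frac12\int|\nabla v|^2+C\|\phi\|_{L^\infty}^2\qquad\forall v\in C_c^\infty(\Omega),\ \phi\in L^\infty(\Omega).
\end{equation}
Then $J(u)\ge J(\bar u)+\frac1{4C}\|u-\bar u\|_{L^1}^2$ for all admissible $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=u-\bar u$ and let $v_h\in H_0^1(\Omega)$ solve $-\Delta v_h=h$. Then $J(u)-J(\bar u)=-\int h\bar y-\frac12\int|\nabla v_h|^2$. By strict concavity, a local minimizer satisfies $|\bar u|=1$ a.e. Hence $\{\bar y=0\}$ is a null set, and the first-order condition gives $\bar u=\sign\bar y$. For $u=\sign(\bar y+v)$, we get
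\[
\int\beta(\bar y,v)=\int h(\bar y+v)\le\int\nabla v_h\cdot\nabla v-\tfrac12|\nabla v_h|^2\le\frac12\int|\nabla v|^2 .
\]
For (ii), extend \eqref{goal} to $H_0^1(\Omega)$, use $h(\bar y+v+\phi)\le\beta(\bar y,v+\phi)$ with $v=v_h$ and $\phi=\delta\sign h$, and optimize in $\delta$.
\end{proof}

Let $H_f(x,\varrho)$ be the mean of $D^2f$ over $B_\varrho(x)$ and let $\lambda_f:=\frac14((H_f)_{11}-(H_f)_{22})$.

\begin{lemma}[Mean Hessians]\label{hess}
Let $f$ and $\Delta f$ be bounded on $B_2$, and let $|x|,\varrho\le\frac12$. With $C$ depending only on these bounds and on $d$,
\begin{equation}\label{H1}
|\nabla f(x')-\nabla f(x)-H_f(x,\varrho)(x'-x)|\le C\varrho\qquad\forall x'\in B_\varrho(x).
\end{equation}
The means over two intersecting balls of this type whose radii differ at most by a factor two differ by at most $C$. Moreover,
\begin{equation}\label{H2}
-\varrho\,\partial_\varrho\lambda_f(x,\varrho)=\frac1\pi\,\frac{\int_{|e|=1}(-\Delta f)(x+\varrho e)\,p(e)}{\int_{|e|=1}|p(e)|}\qquad\text{for a.a.\ }\varrho.
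\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from the BMO-estimate for $D^2f$ and the inequalities of John--Nirenberg and Morrey, cf.\ \cite[Proposition~3.7]{ASW1}. For \eqref{H2}, let $x=0$. Only the component $\phi(|\cdot|)p$ of the spherical harmonic expansion of $f$ contributes, and it gives $\lambda_f=\phi+\varrho\phi'/(d+2)$. Now use $\Delta(\phi p)=(\phi''+(d+3)\phi'/\varrho)p$ and the identity $\pi\int|p|=(d+2)\int p^2$ on the unit sphere.
\end{proof}

Let $j(a):=\arcsin(\min(a,1))/a$. For $R,\gamma>0$, the inequality $R|\cos2\theta|<\gamma$ holds on the fraction $\frac{2\gamma}{\pi R}j(\gamma/R)$ of the circle.

\begin{lemma}[The Planar Model]\label{model}
It holds $\int_\R\big(j(e^{2\sigma})-\I_{\sigma<0}\big)\dd\sigma=\frac12\log(2e)$ and
\[
\int_{\rho^2<K}\beta(p\pm1,b)\dd\xi\le b^2\log(2eK)\qquad\forall K\ge1,\ b\in\R.
\]
\end{lemma}
\begin{proof}
The identity follows from $\int_0^1(\arcsin a-a)a^{-2}\dd a=1+\log2-\pi/2$. The even function $N(\gamma)=\int_{\rho^2<K}|p+\gamma|\dd\xi$ satisfies $N'(\gamma)/(2\gamma)=\int_{|\gamma|/K}^\infty j(a)\dd a/a$. It is thus concave in $\gamma^2$, so that $N(1+b)-N(1)-N'(1)b\le\frac12N'(1)b^2$. Since $j\ge1$ on $(0,1]$, we have $\frac12N'(1)\le\log(2eK)$.
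\end{proof}

The circle mean of the linearization at a planar cross leads to the equation $\Psi''+\frac2{\tau+s}\Psi=0$. To approximate its solutions, let $f_0''+f_0=\frac12\sigma\sin\sigma$, $f_0(0)=f_0'(0)=0$, put $\ell_0:=f_0'(\pi/2)$, and define
\[
\Psi_\Theta(s):=\sin(\omega s)+\omega f_0(\omega s)+\omega\Theta\cos(\omega s).
\]
For bounded $\Theta$ and $\sigma$ and for $0\le s\le2L$, Taylor expansions give
\begin{equation}\label{psi}
\begin{gathered}
\Psi_\Theta''+\frac2{\tau+s}\Psi_\Theta=O(\omega^4),\qquad\Psi_\Theta(0)=\omega\Theta,\qquad\Psi_\Theta'(0)=\omega,\\
\Psi_\Theta(L+\sigma)=1+O(\omega),\qquad\Psi_\Theta'(L+\sigma)=\omega^2(\ell_0-\Theta-\sigma)+O(\omega^3).
\end{gathered}
\end{equation}

\section{A Necessary Condition at Cross Singularities}\label{s3}

We first show that a minimizer cannot be too close to a planar cross. This result identifies the scale $\kappa$ at which a construction has to take place.

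\begin{theorem}[Minimal Deviation from a Planar Function]\label{rate}
Let $d\ge2$ and let $y$ be the state of an $L^1$-local minimizer of \eqref{P}. If \eqref{cross} holds, then there is a $c>0$ such that
\[
\sup_{B_\varrho}|y(\xi,z)-y(\xi,0)|\ge c\,\varrho^2\kappa(\varrho)\qquad\text{for all small }\varrho.
\]
\end{theorem}
\begin{proof}
Replace $y$ by $y(\varrho\,\cdot)/\varrho^2$ and write $s=\log(1/\rho)$. Suppose that $|y(\xi,z)-y(\xi,0)|\le T:=e^{-4K}\kappa$ on $B_1$. We derive a contradiction for a large fixed $K$ and all small $\varrho$. The constants $C$ below do not depend on $K$.

By \eqref{H1}, the $zz$-block of $H_y(0,1)$ is bounded, and hence so is the trace of the $\xi\xi$-block. Rotate $\xi$ so that the latter block is diagonal. By \eqref{cross} and \eqref{H2}, $\lambda=\lambda_y(0,1)$ satisfies $\tau/2\le\pi\lambda\le\tau+C$. Lemma~\ref{hess} gives $|\nabla_\xi y(\xi,0)-\lambda\nabla p|\le C\rho(1+s)$. For $|z|<\frac14$, the function $y(\cdot+(0,z))-y$ is bounded by $2T$ on $B_{1/2}$ and its Laplacian is bounded by $2$. Its gradient is thus bounded by $C\sqrt T$ on $B_{1/4}$.

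Put $\ell=L+K$. For $2\le s\le\ell+2$, we have $\tau\rho^2\ge e^{2K-4}T$. On the corresponding circles with $|z|<\frac14$, the function $y$ therefore traverses $[-T,T]$ four times, and $|\partial_\theta y|\le\frac2\pi\tau\rho^2(1+C\omega)$. Consequently,
\[
\rho^2\int_0^{2\pi}(b-|y|)^+\dd\theta\ge\pi\omega^2b^2(1-C\omega)\qquad\forall b\in[0,T].
\]
Lemma~\ref{opt} and \eqref{beta} yield $\int(|v|-|y|)^+\le\frac12\int|\nabla v|^2$. We insert $v=T\zeta(z)\sin\big(\frac\pi{2\ell}\min((s-2)^+,\ell)\big)$, where $\zeta$ is a fixed cut-off function supported in $\{|z|<\frac14\}$. This gives
\[
\omega^2\ell(1-C\omega)\le\Big(\frac\pi{2\ell}\Big)^2\ell+C\omega^2 .
\]
Hence $1-C\omega\le(1+2K\omega/\pi)^{-2}$, which is false for large $K$ and small $\omega$.
\end{proof}

\section{A Stationary Control with a Cross Singularity}\label{s4}

Until the proof of Theorem~\ref{main}, we work in the following setting.

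\begin{assumption}[Standing Assumptions and Notation]\hfill
\begin{enumerate}
\item $d=16$, and $\R^{14}$ is identified with the traceless Hermitian $3\times3$ matrices over the quaternions, with $r^2=\operatorname{tr}z^2$.
\item $P(z):=\sqrt6\operatorname{tr}z^3$ is Cartan's cubic, and $F:=P/r^3=\sin t$ with $|t|\le\pi/2$.
\item $S:=\log(1/\rho)$ and $s:=\log(r/\rho)$. Unless stated otherwise, $\tau,\omega,L,\kappa$ are evaluated at $r$, so that $S=\tau+s$.
\item $r_0>0$ is sufficiently small, $D:=\log\tau(r_0)$, and $A:=e^{2D}\omega(r_0)\kappa(r_0)/r_0$.
\end{enumerate}
\end{assumption}

We use the following classical facts, cf.\ \cite{Car}. It holds $\Delta P=0$ and $|\nabla P|=3r^2$, and the orbits of $\mathrm{Sp}(3)$, acting by conjugation, are the joint level sets of $r$ and $P$. On functions of $F$, the Laplacian of the unit sphere is therefore
\begin{equation}\label{sphere}
9\big((1-F^2)\partial_F^2-5F\partial_F\big)=9\cos^{-4}t\;\partial_t(\cos^4t\,\partial_t).
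\end{equation}
In particular, $P_3:=P$ and $P_9:=r^9(F^3-\frac38F)$ are harmonic polynomials.

\subsection{A Monotone Fixed-Point Problem}

Call a measurable set $E\subset B_{r_0}$ \emph{symmetric} if it is invariant under $\mathrm{Sp}(3)$, under $z\mapsto-z$, and under sign changes and the exchange of $\xi_1,\xi_2$. With the Newtonian potential $\NN=(-\Delta)^{-1}$, define for such sets
\[
U_E:=\NN[\I_{B_1\setminus E}\sign p],\qquad w_E:=AP+\NN[\I_E\sign P],\qquad\TT E:=B_{r_0}\cap\{|w_E|>|U_E|\}.
\]
By symmetry, $U_E$ vanishes on $\{p=0\}$. Likewise, $w_E$ vanishes on $\{P=0\}$, where $z$ and $-z$ lie in the same orbit. The maximum principle shows that $U_E$ has the sign of $p$, that $w_E$ has the sign of $P$, and that $|U_E|$ decreases and $|w_E|$ increases with $E$. Hence $\TT$ preserves inclusions.

Put $\lambda:=\lambda_{U_E}((0,z),\rho)$. Lemma~\ref{hess} and the symmetries give
\begin{equation}\label{U}
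\begin{gathered}
\nabla_\xi U_E=\lambda\nabla p+O(\rho),\qquad U_E=(\lambda+O(1))p,\\
\pi\lambda=\int_\rho^{1/2}(1-\delta_E(z,\varrho))\frac{\dd\varrho}\varrho+O(1),
\end{gathered}
\end{equation}
uniformly in $E$ and $r_0$. Here, $\delta_E\in[0,1]$ is the proportion of $\partial B_\varrho((0,z))$ that belongs to $E$, measured with the weight $|p|$. The second formula follows from the first by integrating along circles from $\{p=0\}$. In particular,
\begin{equation}\label{Uup}
\pi|U_E|\le(S+C_1)|p|
\end{equation}
with an absolute constant $C_1$. In the proofs of Lemmas~\ref{upper} and~\ref{lower}, no generic constant depends on $r_0$.

\subsection{The Upper Barrier}

In this subsection, $\tau,\omega,L,\kappa$ are evaluated at $|x|$, and $s$ stands for $\log(|x|/\rho)$. Define $L_+:=L-D$, $\kappa_+:=e^{2D}\kappa$, $\phi_+(s):=\sin(\omega\min(s+D,L))$, and
\[
E_+:=\big\{x\in B_{r_0}:(1-\omega)\tau|p|\le\pi\kappa_+|x|^2\phi_+(s)\big\}.
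\]

\begin{lemma}\label{upper}
For every symmetric $E\subset E_+$, it holds
\begin{equation}\label{up}
\pi\lambda\ge\min\big(S,\tau(r)+L(r)-D\big)-C,\qquad|w_E|\le\kappa_+|x|^2\phi_+(s)\qquad\text{in }B_{r_0}.
\end{equation}
In particular, $\TT E_+\subset E_+$.
\end{lemma}
\begin{proof}
On $E_+\cap B_\varrho$, we have $|p|\le Ce^{-2L_+(\varrho)}\varrho^2$. With $\varrho'=\max(\varrho,r)$, this implies
\begin{equation}\label{vol}
\delta_E(z,\varrho)\le Ce^{-2L_+(\varrho')}(\varrho'/\varrho)^2,\qquad|E_+\cap B_\varrho|\le C(\omega\kappa_+)(\varrho)\,\varrho^{16}
\end{equation}
for $\varrho\le2r_0$, while $\delta_E=0$ for larger $\varrho$. Since $L_+\ge L/2$, the integral of $\delta_E\dd\varrho/\varrho$ over $\varrho\ge re^{-L_+(r)}$ is bounded. The first estimate follows from \eqref{U}.

For the second, fix $x$ and rescale so that $|x|=1$. The potential of $\I_{E\setminus B_4}\sign P$ is harmonic in $B_4$. Its second-order Taylor polynomial at the origin vanishes by symmetry, and by \eqref{vol} its third derivatives in $B_1$ are bounded by $C\sum_{i\ge0}2^{-i/2}\omega\kappa_+$. It thus contributes at most $C\omega\kappa_+$ to $|w_E(x)|$. The same holds for the potential of $E\cap B_4\setminus B_{1/2}(x)$, and for $AP$ by the choice of $A$.

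Let $E^0\subset\{\rho<2\}$ be the planar set obtained by freezing $|x|=1$ in the inequality defining $E_+$. It is star-shaped, and its slice-wise angular fraction at $\rho=e^{-\sigma}$, multiplied by $\rho^2$, equals
\[
\omega^2\kappa_+\big[(1+O(\omega))\phi_+(\sigma)\I_{\sigma<L_+}+O(e^{-2|\sigma-L_+|})\big].
\]
In particular, $|E^0|\le C\omega\kappa_+$. For $\delta\le\frac12$, the set $E_+\cap B_\delta(x)$ is contained in the cylinder over $(1+C\delta)E^0$. Its part outside of the cylinder over $E^0$ therefore has measure at most $C\omega\kappa_+\delta^{15}$ and contributes at most $C\omega\kappa_+$. In the remaining part, we integrate the Newtonian kernel in $z$ and use
\[
\log\frac1{|\xi-\xi'|}\le\min(s,\sigma)-\log\big(1-e^{-|s-\sigma|}\big)\qquad\text{for }|\xi'|=e^{-\sigma}.
\]
Altogether,
\[
|w_E(x)|\le\omega^2\kappa_+\int_0^{L_+}\min(s,\sigma)\phi_+(\sigma)\dd\sigma+C\omega\kappa_+=\kappa_+\big(\phi_+(s)-\sin(\omega D)+C\omega\big).
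\]
Since $D$ is large, \eqref{up} follows. Finally, \eqref{U} and \eqref{up} give $\pi|U_E|\ge(\tau-C)|p|\ge(1-\omega)\tau|p|$, and thus $\TT E\subset E_+$.
\end{proof}

\subsection{The Lower Barrier}

For the lower bound, the constant in front of $\kappa$ is decisive. With the digamma function $\psi$, let $\Lambda_k:=\frac12\psi(\frac{k-2}2)+\frac12\psi(\frac{k+16}2)-\psi(1)$. Then
\[
\Lambda_3=\sum_{i=1}^9\frac1{2i-1}-2\log2=0.6943\ldots,\qquad
\Lambda:=\Lambda_9-\Lambda_3=1+\tfrac13+\tfrac15+\tfrac1{19}+\tfrac1{21}+\tfrac1{23}=1.6770\ldots
\]
We define
\[
b_0:=\frac8{12\Lambda+9}=0.27468\ldots,\qquad g(F):=F-b_0F^3,\qquad\Theta(F):=-\Lambda_3-b_0\Lambda\frac{3/8-F^2}{1-b_0F^2}.
\]

\begin{lemma}\label{V}
There is a function $V$, homogeneous of degree two and harmonic off the axis, such that $|V|\le C(1+s^+)|P|/|x|$ and
\begin{equation}\label{Vexp}
V=r^2g(F)\big(s+\Theta(F)+o(1)\big)\qquad\text{as }s\to\infty,\text{ uniformly in }F.
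\end{equation}
Moreover, $\frac12\log g(F)-\Theta(F)<0.4$ for $0<F\le1$.
\end{lemma}
\begin{proof}
For $k\in\{3,9\}$, let $a=\frac{k-2}2$ and $a'=\frac{k+16}2$. Separation of variables shows that
\[
V_k:=\frac{\Gamma(a)\Gamma(a')}{2\Gamma(a+a')}\,P_k(z)\,|x|^{2-k}\,{}_2F_1\big(a,a';a+a';r^2/|x|^2\big)
\]
is harmonic off the axis. By \cite[15.3.10]{AS}, as $\sigma\nearrow1$,
\[
\tfrac{\Gamma(a)\Gamma(a')}{\Gamma(a+a')}\,{}_2F_1(a,a';a+a';\sigma)=-\log(1-\sigma)+2\psi(1)-\psi(a)-\psi(a')+o(1).
\]
Hence $V_k=P_kr^{2-k}(s-\Lambda_k+o(1))$, and we take $V=(1-\frac38b_0)V_3-b_0V_9$. Next, $\frac12\log g-\Theta=\Lambda_3+h(F^2)$ with
\[
h(\sigma)=b_0\Lambda\frac{3/8-\sigma}{1-b_0\sigma}+\tfrac14\log\sigma+\tfrac12\log(1-b_0\sigma).
\]
All three terms are concave, and $h'(3/8)=0$ by the choice of $b_0$. Thus $h\le h(3/8)<-0.299$.
\end{proof}

Set $\gamma_-(z):=\frac{2e}\pi e^{-2(\ell_0+0.4)}\kappa r^2g(F)$.

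\begin{lemma}\label{lower}
There is a symmetric set $E_-\subset E_+$ with $E_-\subset\TT E_-$ and $|w_{E_-}(0,z)|\ge(1-C\omega)|\gamma_-(z)|$ for $r<r_0$.
\end{lemma}
\begin{proof}
We work in $\{P>0\}$ and denote the Dirichlet Green operator of this set by $G$. There, $w_E=AP+G\I_E$.

Step 1 (The Set and a Smooth Source): Let
\[
a(\sigma,F):=2e\,g(F)e^{2(\sigma-\ell_0-0.4)}.
\]
By Lemmas~\ref{model} and~\ref{V},
\[
\int_\R\big(j(a(\sigma,F))-\I_{\sigma<0}\big)\dd\sigma=\ell_0+0.4-\tfrac12\log g(F)>\ell_0-\Theta(F)\qquad\forall F\in[0,1],
\]
where $j(0)=1$ and the value at $F=0$ is $+\infty$. We can therefore find a $K$ and a smooth function $\Upsilon\ge0$ of $(\sigma,F^2)$, equal to one for $\sigma\le-K$ and to zero for $\sigma\ge K$, such that $\Upsilon\le j(\mu a)$ for all $\mu$ in a neighborhood of one and
\[
\Theta_-(F):=\ell_0-\int_\R(\Upsilon-\I_{\sigma<0})\dd\sigma<\Theta(F)\qquad\forall F\in[0,1].
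\]
Indeed, since $j\ge1$ on $[0,1]$, a function of $\sigma$ alone works near any given $F$, and these functions can be glued by a partition of unity. We enlarge $K$ so that $a(-K,1)\le\frac12$.

Let $\Psi:=\Psi_{\Theta_-(F)}$. Fix $K'>1+\max|\Theta_-|$ such that the term $o(1)$ in \eqref{Vexp} is at most $\frac12\min(\Theta-\Theta_-)$ in modulus for $s\ge K'$. Let $\zeta:\R\to[0,1]$ be smooth with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Define
\[
E_-:=\big\{x\in B_{r_0}:K'\le s\le L+K,\ (S+C_1)|p|<\pi|\gamma_-|\Psi(s)\big\},
\]
\[
m(s,z):=\frac2{S+C_1}\,\zeta(s-K')\,\Upsilon(s-L,F^2)\,\Psi(s),\qquad I(s,z):=\int_0^\infty\min(s,\sigma)\,m(\sigma,z)\dd\sigma .
\]
As $D$ is large, $E_-\subset E_+$. The circle mean of $\I_{E_-}$ equals $\frac{2\gamma_-\Psi}{(S+C_1)\rho^2}\,j\big(\frac{\pi\gamma_-\Psi}{(S+C_1)\rho^2}\big)$ for $K'\le s\le L+K$. The argument of $j$ is at most one if $s\le L-K$, and it is $(1+O(\omega))a(s-L,F)$ otherwise. Hence this mean is at least $f_1:=\I_{B_{r_0}}\gamma_-m/\rho^2$. Scaling $\I_{E_-}$ down on each circle gives a function $0\le f_2\le\I_{E_-}$ with circle mean $f_1$.

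For $s\le L$, we have $\Psi(s)=\Psi(0)+s\Psi'(L)-\int_0^L\min(s,\sigma)\Psi''(\sigma)\dd\sigma$. Together with \eqref{psi} and the definition of $\Theta_-$, this yields
\begin{equation}\label{I}
I+\omega\Theta_-=\Psi(\min(s,L))+O(\omega^2)\qquad\forall s\ge0.
\end{equation}
Both $m$ and $\int_0^\infty m\dd s-\omega$ are $O(\omega^2)$, and so are their derivatives with respect to $s$, $\tau$ and $F^2$. Hence $I-\omega s$ and its derivatives up to order two are $O(\omega^2(1+s)^2)$.

Step 2 (The Potential of $f_1$): Consider
\[
Z:=\tfrac{2e}\pi e^{-2(\ell_0+0.4)}(\omega\kappa)(|x|)\,V+\zeta(s)\,\gamma_-\,(I-\omega s).
\]
The logarithmic singularities cancel, so $Z$ is bounded. It vanishes on $\{P=0\}$, and $Z\le C\kappa(r_0)P/r_0\le AP$ on $\partial B_{r_0}$. Using $x\cdot\nabla V=2V$, the slow variation of $\omega\kappa$, and the bounds on $I-\omega s$, we find off the axis
\[
|\Delta Z+f_1|\le C(\omega^2\kappa)(|x|)\,(1+s^+)^2P/|x|^3\qquad\text{in }B_{r_0}.
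\]
Here, every error term carries the factor $P$, since $\nabla P\cdot\nabla r$ and $\nabla P\cdot\nabla F^2$ do. For a function $h(\rho,r)$, we have $G[Ph]=P\,\NN h$, where the Newtonian potential is taken in $\R^2\times\R^{20}$. The Green potential of the above error is therefore at most $C(\omega^2\kappa)(|x|)P/|x|$. As the axis is polar, the maximum principle gives
\[
AP+Gf_1\ge Z-C\omega^2\gamma_-\qquad\text{in }B_{r_0}\cap\{s\ge0\}.
\]

Step 3 (The Angular Correction): Let $\Xi:=\omega^2\kappa P/r$, with $\omega^2\kappa$ continued as a constant for $r\ge r_0$. The function $\Xi/P$ is superharmonic in $\R^{20}$, so $\Xi$ is superharmonic in $\{P>0\}\subset\R^{14}$. It is thus not increased by the Dirichlet heat semigroup of this cone. Write $G$ as the time integral of the product of this semigroup and the planar one, whose kernel at time $\sigma$ is $k_\sigma$. Since $f_2-f_1$ has zero circle means and $f_1\le C\Xi/\rho^2$,
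\begin{align*}
|G(f_2-f_1)|&\le C\Xi\int_0^\infty\!\!\int_0^\infty\big(k_\sigma(|\rho-\rho'|)-k_\sigma(\rho+\rho')\big)\dd\sigma\frac{\dd\rho'}{\rho'}\\
&\le C\Xi\int_0^\infty\log\frac{\rho+\rho'}{|\rho-\rho'|}\frac{\dd\rho'}{\rho'}\le C\omega^2\gamma_-.
\end{align*}
Combining the three steps with \eqref{Vexp} and \eqref{I}, we obtain for $s\ge K'$
\[
w_{E_-}\ge AP+Gf_2\ge\gamma_-\Big(\Psi(\min(s,L))+\tfrac\omega2\min(\Theta-\Theta_-)-C\omega^2\Big).
\]
For $s\le L+K$, the right-hand side exceeds $\gamma_-\Psi(s)$, and \eqref{Uup} gives $E_-\subset\TT E_-$. Letting $s\to\infty$ proves the bound on the axis.
\end{proof}

From now on, $r_0$ is fixed and constants may depend on it.

\begin{proposition}[Existence of a Stationary State]\label{exist}
There is a symmetric set $E$ with $E_-\subset E\subset E_+$ such that $\bar y:=U_E+w_E$ satisfies $\bar y\ne0$ and $-\Delta\bar y=\sign\bar y$ a.e.\ in $B_{r_0}$. Moreover, for small $|x|$ and $\varrho$,
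\begin{equation}\label{asym}
\bar y=\frac p\pi\log\frac1{|x|}+O(|x|^2),\qquad\sup_{B_\varrho}|\bar y(\xi,z)-\bar y(\xi,0)|\le C\varrho^2\kappa(\varrho).
\end{equation}
\end{proposition}
\begin{proof}
The sets $\TT^iE_-$ increase and stay in $E_+$. Their union $E$ satisfies $\TT E=E$, since the potentials converge monotonically. We have $-\Delta\bar y=\sign P$ where $|w_E|>|U_E|$, and $-\Delta\bar y=\sign p$ elsewhere in $B_{r_0}$. Thus $\{\bar y=0\}$ is a null set, and $-\Delta\bar y=\sign\bar y$ off this set.

By symmetry, $\bar y(0)=0$, $\nabla\bar y(0)=0$, $H_{w_E}(0,\varrho)=0$, and $H_{U_E}(0,\varrho)$ is a multiple of $D^2p$. The first claim in \eqref{asym} follows from \eqref{H1}, \eqref{U} and \eqref{up} with $z=0$.

In the second claim, $w_E$ is covered by \eqref{up}. In $B_1$, the function $U_\emptyset$ is the sum of a function of $\xi$ and a harmonic function, and the latter equals $cp+O(|x|^3)$ by symmetry. Similarly, by \eqref{vol}, $\NN[\I_{E\setminus B_{4\varrho}}\sign p]$ equals a multiple of $p$ up to $O(\varrho^2\kappa(\varrho))$ on $B_\varrho$. Finally, $E\cap B_{4\varrho}\subset\{|p|\le Ce^{-2L}\varrho^2\}$ with $L=L(\varrho)$. Integrating the kernel in $z$ first bounds the potential of this set by $CL^2e^{-2L}\varrho^2\le C\varrho^2\kappa(\varrho)$.
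\end{proof}

\section{Curvature Estimates and Global Optimality}\label{s5}

We now verify \eqref{goal} on a small ball $B_{r_1}$. On each slice, we bound $\int\beta(\bar y,v)$ by a quadratic form. We then control this form by the Dirichlet energy.

\subsection{Reduction to a Quadratic Form}

Fix a small $z$ with $P(z)\ne0$. Put $\gamma:=\bar y(0,z)$, $R:=\lambda\rho^2$ and $q:=2/(\pi\lambda)$, and regard $\lambda,R,q$ as functions of $s$. By \eqref{H2}, $0\le\partial_s\lambda\le1/\pi$, so that $\partial_s\log R=-2+O(1/\lambda)$. We define the depth $s_*$ of the neck by $R(s_*)=|\gamma|/(2e)$, and we let
\[
Q(s):=\frac2{\tau+\min(s,L)},\qquad
\DD:=\big\{s>0:\ s<L+\ell_0+0.402-\tfrac12\log|g(F)|\ \text{ or }\ |F|\le e^{-3s/2}\big\}.
\]
Throughout, $\varepsilon:=0.001$ and $\ell:=\log(1/\omega)$.

\begin{lemma}[Structure of the Slices]\label{slice}
For small $r$ and $\rho$, there is a function $\nu(s)$ such that
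\begin{equation}\label{str}
|\nabla_\xi\bar y-\lambda\nabla p-\nu\xi|\le C\rho,\qquad|\bar y-\gamma-R\cos2\theta-\tfrac12\nu\rho^2|\le C\rho^2,
\end{equation}
where $|\nu|\le C$ for $s\le0$ and $|\nu|\rho^2\le C\omega(R+|\gamma|)$ for $s\ge0$. Furthermore, $q\le(1+C\omega^2)Q$ for $s\ge0$, $s_*\ge L-C$, and $\{0<s<s_*+\varepsilon\}\subset\DD$.
\end{lemma}
\begin{proof}
By symmetry, the $\xi\xi$-block of $H_{w_E}((0,z),\rho)$ is a multiple $\nu$ of the identity, and \eqref{str} follows from \eqref{H1}. Since $H_{w_E}(0,\cdot)=0$, we have $|H_{w_E}((0,z),\rho)|\le C(1+s^+)$. As $\lambda\ge c\omega^{-2}$ for $s\ge0$, this proves the bounds on $\nu$ for $s\le10/\omega$.

For larger $s$, we integrate $|\nabla w_E(\xi,z')-\nabla w_E(0,z')|\le C\rho(1+s)$ along an arc of length at most $Cr|F|$ in $\{|z'|=r\}$ from $\{P=0\}$ to $z$. With Lemma~\ref{lower}, this gives
\[
|w_E(\xi,z)-\gamma|\le Cr^2|F|(1+s)e^{-s}\le\omega|\gamma|.
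\]
Since $w_E-\gamma=\frac12\nu\rho^2+O(\rho^2)$, the bound on $\nu$ follows.

The upper bound for $q$ and the lower bound for $s_*$ follow from \eqref{up}. Next, $\lambda(s_*)r^2e^{-2s_*}\ge(1-C\omega)|\gamma_-|/(2e)$ and $\pi\lambda(s_*)\le\tau+s_*+C$. If $s_*\le20/\omega$, this yields $s_*\le L+\ell_0+0.4-\frac12\log|g|+C\omega$. Otherwise, it yields $|F|\le C(1+s_*)e^{2L-2s_*}\le e^{-3(s_*+1)/2}$.
\end{proof}

\begin{proposition}\label{quad}
If $r_1$ is small, $r<r_1$ and $P(z)\neq0$, then every $v\in C_c^\infty(\{\rho<r_1\})$ with circle mean $v_0$ satisfies
\[
\int\beta(\bar y,v)\dd\xi\le\pi(1+C\omega^{3/2})\int_0^{s_*+\varepsilon}qv_0^2\dd s+\frac14\iint v_\theta^2\dd s\dd\theta+\omega^{3/2}\int|\nabla_\xi v|^2+\frac{v^2}{r^2}\dd\xi .
\]
\end{proposition}
\begin{proof}
Recall that $\dd\xi=\rho^2\dd s\dd\theta$.

Step 1 (A Rough Bound): For every interval $W$ of length one and every $\delta\in(0,1]$,
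\begin{equation}\label{rough}
\int_{s\in W}\beta(\bar y,v)\dd\xi\le C\iint_{s\in W}\frac{\min(1,R/|\gamma|)}\lambda\big(\delta^{-1}v^2+\delta(v_s^2+v_\theta^2)\big)\dd s\dd\theta,
\end{equation}
for any smooth $v$. Indeed, if $R\le|\gamma|/100$ somewhere on $W$, then $|\bar y|\ge|\gamma|/2$ on $W$ and \eqref{beta} applies. Otherwise, \eqref{str} gives $(\bar y_s,\bar y_\theta)=-2R(\cos2\theta,\sin2\theta)+o(R)$. The circle then splits into eight arcs on each of which $|\bar y_s|\ge R$ or $|\bar y_\theta|\ge R$. Along the corresponding coordinate segments, $\int(|v|-|\bar y|)^+\le C\max v^2/R$, and the one-dimensional trace inequality yields \eqref{rough}.

For $s\le0$, we have $\tau/\lambda\le C(1+|s|)$. Choosing $\delta$ comparable to $\min(1,\omega^2\lambda)$, we see that this region contributes at most $C\omega^2\int|\nabla_\xi v|^2+r^{-2}v^2\dd\xi$.

Step 2 (Circles with Small Mean): Let $s\ge0$ and let $b$ be a constant with $|b|+|\gamma|\le R/4$. The set $\{|\bar y|\le|b|\}$ meets the circle in four arcs, on which $|\cos2\theta|\le C\omega+(|b|+|\gamma|)/R$ and $\bar y_\theta=-2R\sin2\theta+O(\omega^2R)$. Therefore,
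\begin{equation}\label{circ}
\rho^2\int_0^{2\pi}\beta(\bar y,b)\dd\theta\le\pi qb^2\big(1+C\omega^2+C(|b|+|\gamma|)^2/R^2\big).
\end{equation}
If $|\gamma|\le\omega R$, then $|\{\theta:|\bar y|\le T\}|\le CT/R$ for all $T$, so that $\rho^2\int\beta(\bar y,v)\dd\theta\le Cq\max_\theta v^2$. We also use the convexity inequality
\begin{equation}\label{conv}
\beta(a,b+b')\le(1-\alpha)\beta\big(a,b/(1-\alpha)\big)+\alpha\beta(a,b'/\alpha),\qquad0<\alpha<1 .
\end{equation}
Taking $b=v_0$ and $\alpha=\omega^{3/2}$, we obtain on all circles with $|\gamma|,|v_0|\le\omega R$
\[
\rho^2\int\beta(\bar y,v)\dd\theta\le\pi(1+C\omega^{3/2})qv_0^2+C\omega^{1/2}\int v_\theta^2\dd\theta .
\]

Step 3 (Windows): Define $s_\gamma>0$ by $\omega R(s_\gamma)=|\gamma|$. Then $\ell/2\le s_*-s_\gamma\le\ell$. Starting from zero, let $s_1$ be the first point at which $|v_0|\ge\omega R$ or $s=s_\gamma$. If $s_1+\ell<s_\gamma$, we select the window $W=[s_1,s_1+\ell]$ and restart from its end. Otherwise, we select the final window $W=[s_1,\infty)$. Step~2 covers all $s\ge0$ outside of the windows.

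For a window $W$, put $W':=W\cap(-\infty,s_*+\varepsilon)$, so that $|W'|\le3\ell$. Let $q_1:=q(s_1)$, $\alpha:=\ell^{-2}$ and $b:=v_0(s_1)/(1-\alpha)$. We claim that
\begin{equation}\label{win}
\int_{s\in W}\beta(\bar y,b)\dd\xi\le\pi q_1b^2\big(|W'|-\varepsilon/2\big).
\end{equation}

Assume first that $|b|\ge K|\gamma|$, with a constant $K\ge1$ to be chosen, and define $s_b$ by $R(s_b)=|b|$. (If $|b|\ge R(s_1)$, put $s_b=s_1$ instead.) We use \eqref{circ} where $R\ge8|b|$, and $\beta\le2|b|$ on the remaining disc. This bounds the left-hand side of \eqref{win} by $\pi q_1b^2(s_b-s_1+C)$, with $C$ independent of $K$. For small $r$, every window but the final one falls under this case and satisfies $s_b-s_1\le\ell/2+1$, which gives \eqref{win}. In the final window, $s_b\le\max(s_1,s_*-\frac13\log K)$, and \eqref{win} follows once $K$ is fixed sufficiently large.

It remains to treat the final window with $|b|\le K|\gamma|$. Let $K'\gg K$ and define $s_2$ by $R(s_2)=K'|\gamma|$. By \eqref{circ}, the interval $[s_1,s_2]$ contributes at most $\pi q_1b^2(s_2-s_1+\varepsilon/4)$. On the disc $\{s>s_2\}$, use the variable $\xi\sqrt{\lambda(s_2)/|\gamma|}$. By \eqref{str}, as $r\to0$, the function $\bar y/|\gamma|$ converges to $p\pm1$, uniformly on $\{\rho^2\le K'\}$ and in $C^1$ away from the origin. The zero set of $p\pm1$ is regular and transversal to the boundary. Hence $\int\beta(\cdot,b')/b'^2$ converges uniformly for $0<|b'|\le K$. By Lemma~\ref{model}, the disc contributes at most
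\[
\frac{b^2}{\lambda(s_2)}\big(\log(2eK')+o(1)\big)=\pi q_1b^2\big(s_*-s_2+o(1)\big).
\]
This proves \eqref{win}.

We now apply \eqref{conv} to $v=v_0(s_1)+(v-v_0(s_1))$. The weight in \eqref{rough} decays exponentially for $s>s_*$, so Poincar\'e's inequality bounds the second term by $C\omega^2\ell^4\int_{s\in W}|\nabla_\xi v|^2\dd\xi$. Since $\alpha|W'|\to0$, \eqref{win} bounds the first term by $(1-3\alpha)\pi q_1v_0(s_1)^2|W'|$. On $W'$, we have
\[
q_1\le(1+\alpha)q,\qquad v_0(s_1)^2\le(1+\alpha)v_0^2+C\ell^3\int_{W'}(\partial_sv_0)^2\dd s .
\]
Thus,
\[
\int_{s\in W}\beta(\bar y,v)\dd\xi\le\pi\int_{W'}qv_0^2\dd s+C\omega^2\ell^4\int_{s\in W}|\nabla_\xi v|^2\dd\xi .
\]
Summing all contributions completes the proof.
\end{proof}

\subsection{A Hardy Inequality}

We will use the standard fact that a positive supersolution of $-\Delta+2-W$ makes the associated quadratic form nonnegative. The supersolutions are built from the Bessel function $K_0$. For $a\in\{2,4\}$, the equation $Y''=2e^{-a\sigma}Y$ has the positive solutions $Y_2=K_0(\sqrt2e^{-\sigma})$ and $Y_4=\frac12K_0(e^{-2\sigma}/\sqrt2)$, respectively. As $\sigma\to\infty$, they satisfy $Y_a=\sigma+\Theta_a+O(\sigma e^{-2\sigma})$ in $C^1$, where
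\[
\Theta_2=\tfrac12\log2+\psi(1)=-0.2306\ldots,\qquad\Theta_4=\tfrac34\log2+\tfrac12\psi(1)=0.2312\ldots
\]
Put $\sigma_a:=L+\ell_0-\Theta_a-10^{-4}$ and $Q_a(\sigma):=(1+\omega^{9/8})Q(\sigma)\I_{[-2,\sigma_a]}(\sigma)$.

\begin{lemma}\label{ode}
For small $\omega$, there is a positive, locally Lipschitz function $\hat Y_a$ that is constant on $[\sigma_a,\infty)$ and satisfies $-\hat Y_a''+2e^{-a\sigma}\hat Y_a\ge Q_a\hat Y_a$ weakly on $\R$.
\end{lemma}
\begin{proof}
Take $\hat Y_a=Y_a$ for $\sigma\le-2$, and continue it up to $\sigma_a$ by solving $-Y''+2e^{-a\sigma}\I_{\sigma<\ell}Y=Q_aY$. Since $Q_a=O(\omega^2)$, we get $\hat Y_a(\ell)=\ell+\Theta_a+o(1)$ and $\hat Y_a'(\ell)=1+o(\omega)$. Gronwall's inequality in the variable $\omega\sigma$ and \eqref{psi} now give $\omega\hat Y_a=\Psi_{\Theta_a}+o(\omega)$ and $\omega\hat Y_a'=\Psi_{\Theta_a}'+o(\omega^2)$ on $[\ell,\sigma_a]$. Hence $\hat Y_a>0$ and $\hat Y_a'(\sigma_a)>0$. The continuation by a constant has a concave kink and is a supersolution.
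\end{proof}

\begin{proposition}\label{hardy}
If $r_1$ is small, then all $v\in C_c^\infty(B_{r_1})$ satisfy
\[
\int(1+\omega^{5/4})\frac Q{\rho^2}\I_\DD v^2+\omega^{5/4}\Big(|\nabla_\xi v|^2+\frac{v^2}{r^2}\Big)\dd x\le\int|\nabla v|^2\dd x .
\]
\end{proposition}
\begin{proof}
Step 1 (Reduction to Three Dimensions): Move the gradient term to the right and replace $v$ by its root mean square over $\mathrm{Sp}(3)$. This shows that we may assume $v=v(\xi,r,t)$, with $v$ Lipschitz. Put $\tilde v:=v\cos^2t$, extended by zero for $|t|>\pi/2$, and $\eta:=3\xi/r$, so that $|\eta|=3e^{-s}$. Hardy's inequality $\int v_r^2r^{13}\dd r\ge36\int v^2r^{11}\dd r$ and \eqref{sphere} give, up to the normalization of the measure,
\[
\int|\nabla v|^2\dd x\ge\int\QQ(\tilde v)\,r^{13}\dd r,\qquad\QQ(\tilde v):=\int_{\R^3}|\nabla_{\eta,t}\tilde v|^2+\frac{2\tilde v^2}{\cos^2t}\dd\eta\dd t .
\]
With $W:=(1+\omega^{9/8})Q(s)|\eta|^{-2}\I_{s>0}$, it thus suffices to show for each fixed $r$ that
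\begin{equation}\label{3d}
\int W\I_\DD\tilde v^2\le(1+C\omega^2)\QQ(\tilde v).
\end{equation}
Call a set $X\subset\R^3$ \emph{negligible} if $\int_X|\eta|^{-3}\le C$. By the inequalities of H\"older and Sobolev, such a set satisfies $\int_XW\tilde v^2\le C\omega^2\int|\nabla\tilde v|^2$. The part $\{|F|\le e^{-3s/2}\}$ of $\DD$ is negligible.

Step 2 (Two Model Inequalities): Define
\[
L_1(t):=L+\ell_0+0.52-\tfrac12\log|t|,\qquad L_2:=L+\ell_0+1.32 .
\]
We claim that all compactly supported Lipschitz functions $\phi$ vanishing for $|t|\ge\pi/2$ satisfy
\begin{equation}\label{two}
\int W\I_{s<L_i}\phi^2\le(1+C\omega^2)\int|\nabla\phi|^2+2\phi^2,\qquad i=1,2.
\end{equation}
For $i=2$, use the supersolution $\hat Y_2(-\log|\eta|)$, the monotonicity of $Q$, and $\log3-\Theta_2=1.329\ldots$

For $i=1$, use the parabolic coordinates $a_\pm=e^{-2\sigma_\pm}:=\sqrt{|\eta|^2+t^2}\pm t$. They satisfy $a_+a_-=|\eta|^2$ and, on functions independent of $\theta$,
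\[
-\Delta+2=\frac1{a_++a_-}\sum_\pm\frac1{a_\pm}\big(-\partial_{\sigma_\pm}^2+2e^{-4\sigma_\pm}\big).
\]
Hence $\hat Y_4(\sigma_+)\hat Y_4(\sigma_-)$ is a supersolution for the potential
\[
\frac{a_-Q_4(\sigma_+)+a_+Q_4(\sigma_-)}{(a_++a_-)|\eta|^2}.
\]
For $s>0$ and $|t|\le\pi/2$, we have $-1\le\sigma_\pm\le s$. This potential therefore dominates $W$ wherever $\min a_\pm\ge a_*:=e^{-2\sigma_4}$. Note that $\min a_\pm\ge|\eta|^2/(2|t|+|\eta|)$. Since $\log(3/\sqrt2)-\Theta_4=0.5207\ldots$, the condition $s<L_1(t)$ implies $|\eta|^2\ge1.001\cdot2|t|a_*$. Points of $\{s<L_1\}$ with $\min a_\pm<a_*$ thus belong to $\{|\eta|\le Ca_*,\ |t|\le|\eta|^2/a_*\}$, which is negligible. This proves \eqref{two}.

Step 3 (Localization): Let
\[
\vartheta(t):=\min\Big(\frac\pi2,\ \sqrt2\,\Big(\log\frac{\cos0.2}{\cos t}\Big)^+\Big),\qquad\chi_1:=\cos\vartheta,\qquad\chi_2:=\sin\vartheta .
\]
Since $\vartheta'^2\le2\tan^2t$, the IMS localization formula gives $\QQ(\tilde v)\ge\sum_i\int|\nabla(\chi_i\tilde v)|^2+2(\chi_i\tilde v)^2$. By \eqref{two},
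\begin{equation}\label{soft}
\int W\big(\chi_1^2\I_{s<L_1}+\chi_2^2\I_{s<L_2}\big)\tilde v^2\le(1+C\omega^2)\QQ(\tilde v).
\end{equation}
For $0<t\le\pi/2$, we have
\[
\chi_1^2L_1+\chi_2^2L_2=L+\ell_0+0.4-\tfrac12\log g(\sin t)+\chi_1^2D_1+\chi_2^2D_2,
\]
where $D_1:=0.12-\frac12\log(t/g(\sin t))$ is decreasing, while $D_2:=0.92+\frac12\log g(\sin t)$ and $\chi_2^2$ are nondecreasing. Direct evaluation gives the following lower bounds:
\[
\begin{array}{c|cccc}
t&0.2&0.75&1&\pi/2\\\hline
D_1&0.11&0.003&-0.075&-0.267\\
D_2&0.10&0.66&0.72&0.75\\
\chi_2^2&0&0.16&0.55&1
\end{array}
\]
Thus $\chi_1^2D_1+\chi_2^2D_2$ is at least $0.003$ on $(0,0.75]$, at least $-0.075+0.16\cdot0.66$ on $[0.75,1]$, and at least $-0.267+0.55\cdot0.66$ on $[1,\pi/2]$. With $L_3:=L+\ell_0+0.402-\frac12\log|g|$, we conclude that $\chi_1^2L_1+\chi_2^2L_2\ge L_3+0.001$.

The function $\iota:=\chi_1^2\I_{s<L_1}+\chi_2^2\I_{s<L_2}-\I_{s<L_3}$ is therefore nonnegative for $|t|\le0.2$. For $|t|\ge0.2$, it is supported in $\{|s-L|\le C\}$ and satisfies $\int Q\iota\dd s\ge c\omega^2$. By the inequalities of Poincar\'e and Young, $\int Q\iota\tilde v^2\dd s\ge-C\omega^2\int\tilde v_s^2\dd s$. Together with \eqref{soft}, this proves \eqref{3d}.
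\end{proof}

\subsection{The Main Result}

\begin{theorem}[A Globally Optimal Control with a Cross Singularity]\label{main}
Let $d\ge16$ and $\Omega=B_1$. There is a $y_0\in C^1(\overline\Omega)$ such that \eqref{P} has a unique global minimizer $\bar u$, and the following holds for $\bar u$ and its state $\bar y$ with constants $c,C>0$.
\begin{enumerate}
\item $\bar u=\sign\bar y$, and $J(u)\ge J(\bar u)+c\|u-\bar u\|_{L^1(\Omega)}^2$ for all admissible $u$.
\item $\bar y(x)=\frac1\pi(x_1^2-x_2^2)\log(1/|x|)+O(|x|^2)$ as $x\to0$.
\item $c\varrho^2\kappa(\varrho)\le\sup_{B_\varrho}|\bar y(\xi,z)-\bar y(\xi,0)|\le C\varrho^2\kappa(\varrho)$ for all small $\varrho$.
\item $\{\bar y=0,\ \nabla\bar y=0\}=\Omega\cap(\{0\}\times\R^{d-16})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let first $d=16$, and consider the function $\bar y$ of Proposition~\ref{exist} on a small ball $B_{r_1}$. Given $v\in C_c^\infty(B_{r_1})$ and a bounded $\phi$, let $v_0$ be the circle mean of $v$ and $v_1:=v-v_0$. On each slice, we apply \eqref{conv} to $v+\phi$ with $\alpha=\omega^{3/2}$. By \eqref{rough}, used with the constants $\pm\|\phi\|_{L^\infty}/\alpha$, the term containing $\phi$ is at most $C\omega^{-3/2}(\tau+s_*)\|\phi\|_{L^\infty}^2$. This is integrable in $z$, since $s_*\le C(\tau+\log(1/|F|))$ by Lemma~\ref{slice}. Proposition~\ref{quad} and Lemma~\ref{slice} then yield
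\begin{align*}
\int\beta(\bar y,v+\phi)\le{}&\frac12\int(1+C\omega^{3/2})\frac Q{\rho^2}\I_\DD v_0^2+\frac13\int|\nabla v_1|^2\\
&+C\sum_{i=0,1}\int\omega^{3/2}\Big(|\nabla_\xi v_i|^2+\frac{v_i^2}{r^2}\Big)+C\|\phi\|_{L^\infty}^2 .
\end{align*}
For small $r_1$, Proposition~\ref{hardy} bounds the terms with $v_0$ by $\frac12\int|\nabla v_0|^2$, and Hardy's inequality in $\R^{14}$ bounds those with $v_1$ by $\frac12\int|\nabla v_1|^2$. This proves \eqref{goal}.

Next, we locate the singular points. If $P(z)\ne0$, then \eqref{str} shows that $\bar y$ can only vanish where $R\ge|\gamma|/2$, and there $\nabla_\xi\bar y\ne0$. If $P(z)=0$, then $\bar y=U_E$ on the slice, and $\nabla_\xi\bar y\ne0$ for $\xi\ne0$ by \eqref{U} and \eqref{up}. At the points $(0,z)$ with $P(z)=0$ and $z\ne0$, Lemma~\ref{lower} gives $\nabla_z\bar y\ne0$. So the origin is the only singular point in $B_{r_1}$.

For $d>16$, extend $\bar y$ constantly in the additional variables. Then \eqref{goal} persists by Fubini's theorem, and so does \eqref{asym}. Finally, replace $\bar y$ by $\bar y(r_1\,\cdot)/r_1^2$ and take $y_0:=\bar y$. Lemma~\ref{opt} gives uniqueness and (i). Claims (ii) and (iii) follow from \eqref{asym} and Theorem~\ref{rate}.
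\end{proof}

We add a few comments on this result.

\begin{remark}\hfill
\begin{enumerate}
\item The state $\bar y$ is the unique minimizer of $\int\frac12|\nabla y|^2-|y|$ for its boundary values, and it is not of class $C^{1,1}$.
\item Taking $v=0$ and $\phi=\pm2\delta$ in \eqref{goal} gives $|\{|\bar y|\le\delta\}|\le C\delta$. This is the level set condition used in \cite{CWW,CW}. It fails for the blow-up $p$, for which the measure is of order $\delta\log(1/\delta)$.
\item The deviation in Theorem~\ref{main}~(iii) is smaller than $\varrho^2|\log\varrho|^{-k}$ for every $k$, while an exactly planar cross is never a local minimizer by Theorem~\ref{rate}. Optimality is thus decided beyond all orders of an expansion in powers of $1/|\log\varrho|$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{s6}

For the problem \eqref{P} with $d\ge16$, neither global optimality nor quadratic growth in $L^1$ excludes cross singularities. The curvature of the admissible set at a degenerate switching point can therefore not be read off from the blow-up of the switching function.

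Two questions are not answered here. First, we do not know the smallest dimension in which a minimizing cross exists, and we do not claim that $16$ is optimal. Second, our construction uses the symmetry of the control bounds, so it does not cover the one-sided equation $-\Delta y=\I_{\{y>0\}}$ or the composite membrane problem.

\end{document}
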